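\documentclass[twoside,11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[Component-wise soft clipping on convex polynomials]{Component-Wise Soft Clipping Minimizes Every Convex Polynomial in Two Variables, but Not in Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient clipping is meant to prevent the blow-up that gradient descent suffers on steep objectives such as $w^4$. We ask whether component-wise soft clipping achieves this on all convex polynomials that have a minimizer, and show that the answer is decided by the number of variables. In one and two variables the schemes converge almost surely from every initial point, with no upper bound on the step size. In three variables, each scheme has a strongly convex polynomial on which it diverges from an open set of initial points, even with exact gradients. A single polynomial serves for all step sizes $\beta/(k+k_0)$ and all constant clipping levels.

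The reason is geometric: convex polynomials with a minimizer are always $(L_0,L_1)$-smooth in two variables, while an explicit one in three variables is not. We also show that bounded clipping functions regain convergence in every dimension if the clipping level decays like $k^{-1/2}$.
\end{abstract}

\maketitle

\section{Introduction}
The task studied here is to find
\begin{equation*}
w_* \in \arg\min_{w\in\R^d} F(w), \qquad F(w)=\E[f(w,\xi)],
\end{equation*}
when the gradient of $F$ grows faster than linearly. Stochastic gradient descent is unreliable for such problems. Already for $F(w)=w^4/4$, exact gradients and step sizes $\beta/k$, its iterates grow at least factorially if the initial point is large~\cite{andradottir}.

Williamson, Eisenmann and Stillfjord~\cite{WES} use this example to motivate clipping. In order to also handle stiffness, they clip each component of the gradient separately. Their example schemes have the form
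\begin{equation}\label{eq:scheme}
w_{k+1}=w_k-\gamma_k\,\phi\Big(\frac{\alpha_k}{\gamma_k}\nabla f(w_k,\xi_k)\Big).
\end{equation}
Here $\alpha_k$ is the step size, $\gamma_k$ is the clipping level, and a scalar function such as $\phi(t)=t/(1+|t|)$ acts on every component. The analysis in~\cite{WES} assumes a Lipschitz continuous gradient and a moment bound on the iterates, so it does not cover the motivating example.

This suggests a question. \emph{Does component-wise soft clipping remove the blow-up on the multivariate relatives of $w^4/4$, the convex polynomials?} We show that it does precisely when $d\le2$.

\section{Related Works}
Clipping that preserves the direction of the gradient is well understood on steep convex problems. Mai and Johansson~\cite{MJ} prove stability and convergence of norm-wise clipping for convex functions of arbitrary growth, and Eisenmann and Stillfjord~\cite{ES} prove a priori bounds for tamed stochastic gradient descent. Both works control the distance to a minimizer by using that the step is parallel to the stochastic gradient.

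Component-wise rules are usually analyzed through the decrease of $F$ instead. This requires a smoothness hypothesis, as in the theory of nonlinear preconditioning~\cite{MPTD,OQLP}. A common one is the $(L_0,L_1)$-smoothness of Zhang, He, Sra and Jadbabaie~\cite{ZHSJ},
\begin{equation}\label{eq:L0L1}
\|\nabla^2F(w)\|\le L_0+L_1\|\nabla F(w)\|,
\end{equation}
which holds for polynomials in one variable. Versions with other powers of the gradient are studied in~\cite{CZLL,LQTRJ}. Non-convex polynomials such as $x^2y^2$ clearly violate~\eqref{eq:L0L1}. We know of no earlier work that decides whether a convex polynomial can do so.

Several failures of related methods are known. Clipping at a fixed gradient threshold is biased under noise~\cite{KHS}. Sign descent can fail on convex problems that are non-smooth or noisy~\cite{KRSJ}. Closest to our negative result, Besan\c{c}on and Le~\cite{BL} use smoothed maxima to build a convex $(L_0,L_1)$-smooth function on $\R^3$ on which diagonal AdaGrad diverges when its step size is large.

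Our proofs borrow two classical ideas. The first is to compare a convex polynomial on a ray with the sum of the moduli of its terms, as in~\cite{BNW}; see~\cite{BK,Li} for the recession and growth properties of convex polynomials. The second goes back to Fisher and Fuller~\cite{FF}: positive leading principal minors give stability when the variables move on widely separated time scales.

\section{Contributions}
We determine the dimensions in which~\eqref{eq:scheme}, with a constant clipping level, converges on all convex polynomials that have a minimizer.

For $d\le2$, and for degree at most six in any dimension, we prove that the Hessian is bounded by a sublinear power of the gradient. A standard descent argument then gives almost sure convergence, without a moment assumption or a step size restriction.

Our main result is that for $d=3$ every scheme in the class diverges on some strongly convex polynomial. Unlike in the examples above, the objective is algebraic, the gradients may be exact, and reducing the step size or the clipping level by a constant factor does not help. The construction covers all four example schemes of~\cite{WES}, as well as component-wise hard clipping. It also shows that three is the least number of variables in which a convex polynomial with a minimizer can violate~\eqref{eq:L0L1}.

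Finally, we give a schedule for the clipping level that works in all dimensions and does not depend on the polynomial.

\section{Setting}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The notation $A\lesssim B$ means $A\le CB$ with a constant that depends neither on the point nor on the iteration number. We write $A\asymp B$ if also $B\lesssim A$.

\begin{assumption}[Clipping function]\label{ass:phi}
The function $\phi\colon\R\to\R$ is odd and continuously differentiable, with $0<\phi'\le1$. There is a constant $c_\phi$ such that
\begin{equation*}
|\phi(t)-t|\le c_\phi t^2 \quad\text{and}\quad |\phi(t)|\le c_\phi\ln(1+|t|)\qquad\text{for all }t\in\R.
\end{equation*}
\end{assumption}

This includes the rational, arctangent and logarithmic schemes of~\cite{WES}; see Appendix~\ref{sec:methods}.

\begin{assumption}[Additive noise]\label{ass:noise}
We have $\nabla f(w,\xi_k)=\nabla F(w)+\xi_k$, where the $\xi_k$ are independent and identically distributed, $\E[\xi_k]=0$ and $\E[\|\xi_k\|^2]\le\sigma^2$. Exact gradients, $\xi_k=0$, are allowed.
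\end{assumption}

\begin{assumption}[Parameters]\label{ass:par}
For some $\beta,\gamma>0$, $k_0\ge0$ and $\eta\in[0,1)$,
\begin{equation*}
\alpha_k=\frac{\beta}{k+k_0},\qquad \gamma_k=\gamma k^{-\eta},\qquad k\ge1.
\end{equation*}
\end{assumption}

We put $\tau_k=\alpha_k/\gamma_k\asymp k^{\eta-1}$. The initial point $w_1$ is deterministic. The case $\eta=0$ belongs to the class of~\cite{WES}, with component function $g(x,\alpha)=(\gamma/\alpha)\phi(\alpha x/\gamma)$ in their notation.

\section{Convergence Analysis}\label{sec:results}
Two lemmas describe the geometry behind our results. All proofs are in Appendix~\ref{sec:proofs}.

\begin{lemma}\label{lem:smooth}
Let $F$ be a convex polynomial on $\R^d$ that has a minimizer. If $d\le2$ or $\deg F\le6$, then there are $C>0$ and $\delta\in(0,1]$ such that
\begin{equation}\label{eq:sublinear}
\|\nabla^2F(w)\|\le C\big(1+\|\nabla F(w)\|\big)^{1-\delta}\qquad\text{for all }w\in\R^d.
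\end{equation}
\end{lemma}

With a third variable, even the weaker bound~\eqref{eq:L0L1} is lost.

\begin{lemma}\label{lem:P}
For every even $N\ge2$, the polynomial
\begin{equation*}
P_N(x,y,z)=3\big(1+x^6+z^8+y^{12N}\big)^3+x^{10}z^{10}y^N
\end{equation*}
is convex. The polynomial $P_2$ violates~\eqref{eq:L0L1} for every choice of $L_0$ and $L_1$.
\end{lemma}

The first lemma leads to the positive half of the answer.

\begin{theorem}\label{thm:conv}
Suppose that Assumptions~\ref{ass:phi}--\ref{ass:par} hold and that $F$ is a convex polynomial with a minimizer. If $d\le2$ or $\deg F\le6$, then for every $w_1$ the iterates of~\eqref{eq:scheme} satisfy
\begin{equation}\label{eq:conv}
F(w_k)\to\min F\quad\text{and}\quad \dist(w_k,\arg\min F)\to0\qquad\text{almost surely.}
\end{equation}
\end{theorem}

A failure of~\eqref{eq:L0L1} does not by itself imply divergence, since norm-wise clipping stays bounded regardless (Remark~\ref{rem:norm}). For component-wise clipping, however, the polynomials $P_N$ cause divergence once they are placed suitably relative to the coordinate axes.

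\begin{theorem}\label{thm:div}
Let $\phi$ satisfy Assumption~\ref{ass:phi}. There are an even number $N$ and linearly independent linear forms $x,y,z$ on $\R^3$, depending only on $\phi$, such that the strongly convex polynomial
\begin{equation}\label{eq:F}
F=P_N(x,y,z)+x^2+y^2+z^2
\end{equation}
has the following property. Whenever Assumptions~\ref{ass:noise} and~\ref{ass:par} hold with $\eta\le1/(120N)$, there is a non-empty open set of initial points from each of which, with positive probability,
\begin{equation*}
\|w_k\|\asymp k^{(1-\eta)/17}\quad\text{and}\quad\|\nabla F(w_k)\|\asymp k^{1-\eta}\qquad\text{as }k\to\infty.
\end{equation*}
With exact gradients, this holds deterministically.
\end{theorem}

For $d>3$ we add the squares of the remaining coordinates to~\eqref{eq:F}. This does not affect the iteration in the first three coordinates, so the two theorems combine into a classification.

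\begin{corollary}\label{cor:iff}
Fix a scheme and a noise distribution that satisfy Assumptions~\ref{ass:phi}--\ref{ass:par} with $\eta=0$. Then~\eqref{eq:conv} holds for all initial points and all convex polynomials on $\R^d$ with a minimizer if and only if $d\le2$.
\end{corollary}

Theorem~\ref{thm:div} also rules out clipping levels that decay very slowly. A faster decay restores convergence.

\begin{theorem}\label{thm:cure}
Suppose that Assumptions~\ref{ass:phi}--\ref{ass:par} hold, that $\phi$ is bounded and that $\eta\ge1/2$. Then~\eqref{eq:conv} holds in every dimension, for all initial points and all convex polynomials with a minimizer.
\end{theorem}

For example, with the rational clipping function, $\alpha_k=1/k$ and $\gamma_k=k^{-1/2}$, a gradient component $g$ produces the step $\alpha_kg/(1+\sqrt{\alpha_k}|g|)$. This is the square-root taming used for stochastic differential equations in~\cite{Sabanis}, applied to each component.

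\begin{remark}\label{rem:norm}
The divergence is caused by treating the components separately. Let $F$ be convex, differentiable and coercive, and let $g=\nabla F(w)\neq0$. Suppose that $F(w)$ is at least the maximum of $F$ on the ball of radius $\gamma$ around $w_*$. The gradient inequality between $w$ and $w_*+\gamma g/\|g\|$ then gives $\langle g,w-w_*\rangle\ge\gamma\|g\|$. Hence a step of length at most $\gamma$ in the direction $-g$ does not increase $\|w-w_*\|$. With exact gradients, norm-wise clipping at level $\gamma$ therefore has bounded iterates, in particular on~\eqref{eq:F}.
\end{remark}

\section{Conclusions}
With a constant clipping level, component-wise soft clipping is reliable on convex polynomials in at most two variables, and in no higher dimension. In three variables it can be trapped in an oscillation that the decreasing step size carries off to infinity. For bounded clipping functions, a clipping level of order $k^{-1/2}$ prevents this.

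The counterexample has high degree, and we make no claim about how often such behavior occurs in practice. We have not determined the least degree at which divergence is possible; by Theorem~\ref{thm:conv} it is at least eight. The critical decay exponent between Theorems~\ref{thm:div} and~\ref{thm:cure} also remains open.

\appendix

\section{Elaboration on Proof Strategy}\label{sec:strategy}
The counterexample starts from positive vectors $p,q\in\R^3$ with $\phi(q)=2\phi(p)$. If three consecutive scaled gradients equal $p$, $p$ and $-q$, then the clipped steps cancel. Since $\phi$ is nonlinear, $p$ and $q$ need not be parallel. The three gradients then lie on a line that misses the origin, as the gradients in a sloping valley do. The scheme can thus cycle across a valley without descending along it.

Such a valley, with profile $y^N$, appears in $P_N$ near the curves $z^{10}=\mathrm{const}\cdot x^7$. There $y$ moves fastest, then $\ln z$, then $\ln x$. We tune the cycle so that it attracts in $y$, and choose the form $z$ so that it also attracts in the slow variables. The step size changes more slowly still, so the iterates follow the cycle as it moves outward.

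The following lemma provides the non-degeneracy that this plan needs.

\begin{lemma}\label{lem:triple}
Under Assumption~\ref{ass:phi}, there are $p,q\in(0,\infty)^3$ with $\phi(q)=2\phi(p)$ such that the numbers
\begin{equation*}
a_i=p_i+q_i,\qquad M_i=2\phi'(p_i)+\phi'(q_i),\qquad r_i=\frac{p_i}{a_i},\qquad\rho_i=\frac{\phi'(q_i)}{M_i}
\end{equation*}
have the following properties:
\begin{enumerate}
\item[(i)] the three points $(r_i,\rho_i)$ are not collinear;
\item[(ii)] $\Delta:=\sum_{i<j}a_i^2M_i\,a_j^2M_j\,(r_i-r_j)(\rho_i-\rho_j)\ne0$.
\end{enumerate}
\end{lemma}

\section{Example Methods}\label{sec:methods}

\begin{example}
The functions $t/(1+|t|)$, $\arctan t$ and $\sign(t)\ln(1+|t|)$ satisfy Assumption~\ref{ass:phi}. Their derivatives are Lipschitz continuous, take values in $(0,1]$ and equal $1$ at the origin. The first two are bounded, so Theorem~\ref{thm:cure} applies to them.
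\end{example}

The next two functions violate the condition $\phi'>0$, but Theorem~\ref{thm:div} still holds for them. Apart from the conclusion of Lemma~\ref{lem:triple}, its proof uses only two things. The first is that $\phi$ is odd, continuous and of at most logarithmic growth. The second is that $\phi$ is $C^1$ near $p_i$ and $q_i$, with $\phi(p_i)>0$, $\phi'(p_i)>0$ and $\phi'(q_i)\ge0$.

\begin{example}
For hard clipping, $\phi(t)=\max(-1,\min(t,1))$, take $p=(\frac12,\frac12,\frac14)$ and $q=(\frac32,\frac52,\frac12)$. The points $(r_i,\rho_i)$ are $(\frac14,0)$, $(\frac16,0)$ and $(\frac13,\frac13)$. They are not collinear, and $\Delta>0$.
\end{example}

\begin{example}
For $\phi=\sin$, the pair $(p_2,q_2)=(\frac\pi6,\frac\pi2)$ gives the point $(\frac14,0)$. The pair $(\arcsin s,\arcsin2s)$ gives
\begin{equation*}
(r,\rho)=\big(\tfrac13-\tfrac19s^2,\ \tfrac13-\tfrac13s^2\big)+O(s^4).
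\end{equation*}
For small $s>0$, this point is off the line of slope $4$ through $(\frac14,0)$ and $(\frac13,\frac13)$, and has $r>\frac14$ and $\rho>0$. Fix such an $s$ for the first component and let $s\to0$ in the third. Then $a_3\to0$, so \textup{(i)} and \textup{(ii)} eventually hold.
\end{example}

\section{Proofs}\label{sec:proofs}

\subsection{Convex Polynomials}
We repeatedly use that all norms on the space of univariate polynomials of degree at most $n$ are equivalent. In particular, a bound on $[0,1]$ controls the coefficients, and hence all derivatives on $[0,1]$.

\begin{lemma}\label{lem:basic}
Let $F$ be a non-constant convex polynomial of degree $n$ with $\min F=F(0)=0$.
\begin{enumerate}
\item[(a)] We have $F(w+v)\lesssim F(w)+F(v)$ for all $v,w$.
\item[(b)] The set $V=\{F=0\}$ is a subspace, and $F(w+v)=F(w)$ for $v\in V$.
\end{enumerate}
Suppose further that $V=\{0\}$. For a unit vector $e$, let $m(e)$ be the degree of $t\mapsto F(te)$, which is even and at least $2$. Let $m=\min_e m(e)$.
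\begin{enumerate}
\item[(c)] For $\|w\|\ge1$, we have $F(w)\gtrsim\|w\|^m$ and
\begin{equation*}
\|\nabla F(w)\|\gtrsim F(w)^{1-1/m}\gtrsim\|w\|^{m-1}.
\end{equation*}
\item[(d)] We have $\partial_e^2F\lesssim(1+F)^{1-2/m(e)}$. In particular, $\|\nabla^2F\|\lesssim(1+F)^{1-2/n}$.
\item[(e)] If $m(e)=m$, then $F(te+v)=\sum_{j=0}^mt^jF_j(v)$, where $F_m$ is a positive constant and $F_{m-1}$ is affine.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $F(te)=\sum_jc_j(e)t^j$. This function is non-negative and non-decreasing for $t\ge0$. Equivalence of norms, applied to $s\mapsto F(ste)$, gives
\begin{equation}\label{eq:ray}
F(te)=\max_{0\le s\le1}|F(ste)|\asymp\sum_j|c_j(e)|t^j,\qquad t\ge0.
\end{equation}
Hence $F(2w)\lesssim F(w)$, and (a) follows from $2F(w+v)\le F(2w)+F(2v)$.

The set $V$ is convex. A polynomial that vanishes on a segment vanishes on the line containing it, so $V$ is a subspace. By (a), the polynomial $v\mapsto F(w+v)$ is bounded on $V$, and hence constant there. This proves (b).

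For (c), the function $\sum_{j\ge m}|c_j(e)|$ is continuous and positive on the unit sphere, so~\eqref{eq:ray} gives the first bound. The others follow from $F(w)\le\|w\|\|\nabla F(w)\|$.

For (d), let $T=(1+F(w))^{1/m(e)}$. By (a), we have $0\le F(w+sTe)\lesssim1+F(w)$ for $s\in[0,1]$. Taking the second derivative at $s=0$ gives $T^2\partial_e^2F(w)\lesssim1+F(w)$.

For (e), part (a) shows that the degree in $t$ is at most $m$ and that $0\le F_m(v)\lesssim F_m(0)$. The polynomial $F_m$ is therefore constant. For each $t\ne0$, the function
\begin{equation*}
v\mapsto|t|^{1-m}\big(F(te+v)-F_mt^m\big)
\end{equation*}
is convex. Since $m$ is even, it converges to $\pm F_{m-1}(v)$ as $t\to\pm\infty$. Thus $F_{m-1}$ is both convex and concave.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
The claim is trivial for constant $F$ and is invariant under invertible affine changes of variables. After translating and restricting to $V^\perp$, we may use all parts of Lemma~\ref{lem:basic}. It suffices to consider $\|w\|\ge1$. Fix $e$ with $m(e)=m$.

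\emph{Degree at most six.} We use induction on the number of variables. If $m\ge4$, then (c) and (d) give
\begin{equation*}
\|\nabla^2F\|\lesssim F^{2/3}\lesssim\|\nabla F\|^{8/9}.
\end{equation*}
If $m=2$, then (e) lets us complete the square. For $v\in e^\perp$,
\begin{equation*}
F(te+v)=F_2\Big(t+\frac{F_1(v)}{2F_2}\Big)^2+G(v).
\end{equation*}
The polynomial $G$ is the restriction of $F$ to a hyperplane. It is convex, has a minimizer and has degree at most six. Since $F_1$ is affine, $\|\nabla^2F\|\lesssim1+\|\nabla^2G\|$ and $\|\nabla G\|\lesssim\|\nabla F\|$. The claim for $G$ therefore implies the claim for $F$.

\emph{At most two variables.} Let $x$ be the coordinate along $e$. By (c) and (d),
\begin{equation*}
\partial_x^2F\lesssim F^{1-2/m}\lesssim\|\nabla F\|/\|w\|.
\end{equation*}
If there is a second variable, let $y$ be the orthogonal coordinate. We bound $\partial_y^2F$ in two ways. First, by (e) and (c),
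\begin{equation}\label{eq:near}
\partial_y^2F=\sum_{j\le m-2}x^jF_j''(y)\lesssim\|w\|^{m-2}(1+|y|)^n\lesssim\frac{(1+|y|)^n}{\|w\|}\,\|\nabla F\|.
\end{equation}
Second, the polynomial $s\mapsto\partial_yF(x,sy)$ is monotone. Its modulus at $s=1$ is at most $\|\nabla F(w)\|$. Since $F_m$ is constant, its modulus at $s=0$ is $\lesssim\|w\|^{m-1}\lesssim\|\nabla F(w)\|$. Equivalence of norms, applied to its derivative at $s=1$, gives
\begin{equation}\label{eq:far}
|y|\,\partial_y^2F\lesssim\|\nabla F\|.
\end{equation}
We use~\eqref{eq:near} if $|y|\le\|w\|^{1/(n+1)}$ and~\eqref{eq:far} otherwise. The norm of the Hessian is at most its trace, so
\begin{equation*}
\|\nabla^2F\|\lesssim\|w\|^{-1/(n+1)}\|\nabla F\|.
\end{equation*}
As $1+\|\nabla F\|\lesssim\|w\|^{n-1}$, this is~\eqref{eq:sublinear} with $\delta=1/(n^2-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:P}]
Let $S=1+x^6+z^8+y^{12N}$ and $Q=x^{10}z^{10}y^N$. By continuity, it suffices to check convexity where $xyz\ne0$. There every direction can be written as $(xh_1,yh_2,zh_3)$. With $T=10(h_1+h_3)$, the second derivative of $Q$ in this direction is
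\begin{equation*}
Q\big[(T+Nh_2)^2-Nh_2^2-10h_1^2-10h_3^2\big].
\end{equation*}
Minimizing over $h_2$ gives
\begin{equation*}
(T+Nh_2)^2-Nh_2^2\ge-\frac{T^2}{N-1}\ge-200(h_1^2+h_3^2).
\end{equation*}
So the second derivative of $Q$ is at least $-210Q(h_1^2+h_3^2)$. That of $3S^3$ is at least $9S^2(30x^6h_1^2+56z^8h_3^2)$. Moreover,
\begin{equation*}
Q/x^6\le S^{\frac46+\frac{10}8+\frac1{12}}=S^2\qquad\text{and}\qquad Q/z^8\le S^{\frac{10}6+\frac28+\frac1{12}}=S^2.
\end{equation*}
Since $270>210$, the sum of the two second derivatives is non-negative.

At $(x,y,z)=(t^4,0,t^3)$ we have $\partial_y^2P_2=2t^{70}$, whereas $\|\nabla P_2\|\asymp t^{69}$ as $t\to\infty$. This rules out~\eqref{eq:L0L1}.
\end{proof}

\subsection{Convergence}

\begin{proof}[Proof of Theorems~\ref{thm:conv} and~\ref{thm:cure}]
We may assume that $F$ is non-constant of degree $n$, with $\min F=F(0)=0$. Write $g=g_k=\nabla F(w_k)$, and let $\E_k$ denote expectation conditional on $\xi_1,\dots,\xi_{k-1}$. We first show that in both settings there are $\delta\in(0,1]$ and $\nu>0$ such that
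\begin{equation}\label{eq:local}
\gamma_k\|\nabla^2F(w_k+v)\|\lesssim(1+\|g\|)^{1-\delta}(1+\|v\|)^\nu\qquad\text{for all }v,
\end{equation}
with a deterministic constant.

In Theorem~\ref{thm:conv}, the bound~\eqref{eq:sublinear} makes $(1+\|\nabla F\|)^\delta$ globally Lipschitz continuous. Hence $1+\|\nabla F(w_k+v)\|\lesssim(1+\|g\|)(1+\|v\|)^{1/\delta}$, and a second use of~\eqref{eq:sublinear} gives~\eqref{eq:local}.

In Theorem~\ref{thm:cure}, boundedness of $\phi$ gives $1+\|w_k\|\lesssim\sqrt k\lesssim1/\gamma_k$. We apply Lemma~\ref{lem:basic}(d) on $V^\perp$, then part (a) and the bound $F(w_k)\le\|w_k\|\|g\|$. This yields
\begin{equation*}
\|\nabla^2F(w_k+v)\|\lesssim(1+\|w_k\|)(1+\|g\|)^{1-2/n}(1+\|v\|)^n,
\end{equation*}
which again gives~\eqref{eq:local}.

Now expand $F(w_{k+1})$ around $w_k$, and write $\tau=\tau_k$. There is $c_0\in(0,1]$ with $\phi(t)\ge c_0\min(1,t)$ for $t\ge0$. Put $R_0=1+2\sigma/c_0$ and take $k$ so large that $\tau R_0\le1$. For a component with $|g^i|>R_0$, the Lipschitz continuity of $\phi$ gives
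\begin{equation*}
g^i\,\E_k\big[\phi(\tau(g^i+\xi_k^i))\big]\ge|g^i|\big(c_0\min(1,\tau|g^i|)-\tau\sigma\big)\ge\frac{c_0}2|g^i|\min(1,\tau|g^i|).
\end{equation*}
For $|g^i|\le R_0$, the left side is at least $\tau|g^i|^2-C\tau^2$, because $|\phi(t)-t|\le c_\phi t^2$ and $\E[\xi_k]=0$. Summing over the components, we find $c_1>0$ such that
\begin{equation}\label{eq:first}
\E_k\big[\langle g,w_{k+1}-w_k\rangle\big]\le-c_1Z_k+C\gamma_k\tau^2,\qquad Z_k:=\gamma_k\|g\|\min(1,\tau\|g\|).
\end{equation}

For the remainder, logarithmic growth gives
\begin{equation*}
\|\phi(v)\|^2(1+\gamma\|\phi(v)\|)^\nu\lesssim\min(\|v\|^2,\|v\|^\delta).
\end{equation*}
Let $t=\tau(1+\|g\|)$. By~\eqref{eq:local}, the conditional expectation of the Taylor remainder is
\begin{equation*}
\lesssim\gamma_k(1+\|g\|)^{1-\delta}\min(t^2,t^\delta).
\end{equation*}
If $\|g\|\le1$, this is $\lesssim\gamma_k\tau^2$. If $\|g\|>1$, it is $\lesssim\tau^\delta Z_k$, since $\min(t^2,t^\delta)\le t^\delta\min(1,t)$. As $\tau_k\to0$, combining this with~\eqref{eq:first} gives, for all large $k$,
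\begin{equation*}
\E_k[F(w_{k+1})]\le F(w_k)-\frac{c_1}2Z_k+C\gamma_k\tau_k^2.
\end{equation*}

The last term is $\asymp k^{\eta-2}$ and hence summable. For such an inequality between non-negative adapted variables, the Robbins--Siegmund theorem~\cite{RS} states that, almost surely, $F(w_k)$ has a finite limit and $\sum_kZ_k<\infty$. For large $k$ we have $Z_k\ge\alpha_k\|g_k\|\min(1,\|g_k\|)$, so $\liminf\|g_k\|=0$. By Lemma~\ref{lem:basic}(b) and (c), $\dist(w_k,V)$ is bounded. Since $F(w_k)\le\dist(w_k,V)\|g_k\|$, the limit of $F(w_k)$ is zero. Finally, $F$ is coercive on $V^\perp$ and vanishes there only at $0$, so $\dist(w_k,V)\to0$.
\end{proof}

\subsection{Divergence}

\begin{proof}[Proof of Lemma~\ref{lem:triple}]
For a scalar $t>0$, let $\psi(t)\in(0,t)$ be the unique solution of $\phi(t-\psi)=2\phi(\psi)$. Put $r(t)=\psi(t)/t$ and $\rho(t)=\psi'(t)$. By the implicit function theorem,
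\begin{equation*}
\rho=\frac{\phi'(t-\psi)}{2\phi'(\psi)+\phi'(t-\psi)}>0,\qquad tr'=\rho-r.
\end{equation*}
We will choose $a_1,a_2,a_3$ and set $p_i=\psi(a_i)$ and $q_i=a_i-p_i$. Note that $(r,\rho)\to(\frac13,\frac13)$ as $t\to0$.

We claim that $\inf r=0$. If instead $r\ge r_0>0$, then $\psi$ takes every positive value, and $\phi(s/r_0)\ge2\phi(s)$ for all $s>0$. This gives $\phi(r_0^{-j})\ge2^j\phi(1)$ for all $j$, which contradicts logarithmic growth.

In particular, there is $a_1$ with $r'(a_1)<0$. Then $0<\rho_1<r_1$, so $(r_1,\rho_1)$ is off the diagonal. For small $\epsilon>0$, let $a_2$ be the first point at which $r=\epsilon$. There $r'\le0$, so $0<\rho_2\le r_2=\epsilon$. Fix $\epsilon$ so small that $(r_1-r_2)(\rho_1-\rho_2)>0$ and that $(r_1,\rho_1)$, $(r_2,\rho_2)$ and $(\frac13,\frac13)$ are not collinear. Now let $a_3\to0$. The third point tends to $(\frac13,\frac13)$ and $a_3^2M_3\to0$, so (i) and (ii) hold for small $a_3$.
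\end{proof}

We next construct an exact cycle for a limiting model of the iteration. Take $p,q$ from Lemma~\ref{lem:triple} and let $a=p+q$. Given $b\in\R^3$, an odd integer $\ell$, and numbers $Y>0$ and $y_1$, define for $s\in\R$ and $u\in\R^3$
\begin{equation}\label{eq:model}
\begin{gathered}
\Gamma(s,u)=\mathrm e^{u_3}\,b+\mathrm e^{u_2+\frac{10}{17}u_3}(s/Y)^\ell\,a,\\
\hat y_1=y_1+u_1,\qquad\hat y_{j+1}=\hat y_j-\big\langle a,\phi(\Gamma(\hat y_j,u))\big\rangle,\\
\Sigma(u)=\sum_{j=1}^3\phi\big(\Gamma(\hat y_j,u)\big).
\end{gathered}
\end{equation}
Here $\Gamma$ will be the limit of the scaled gradient, and $\Sigma$ that of the sum of three scaled steps.

\begin{lemma}\label{lem:cycle}
There are $b$, $\ell$, $Y$, $y_1$ and $c\in\R^3$ with the following properties. The map $\Sigma$ is $C^1$ near $0$, and $\Sigma(0)=0$. If $R$ is the matrix with rows $a,c,b$, in this order, then all leading principal minors of $R\Sigma'(0)$ equal $1$.
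\end{lemma}

\begin{proof}
In this proof, limits and $O$-terms refer to $\ell\to\infty$ through odd integers. Put
\begin{equation*}
D_+=\diag(\phi'(p_i)),\qquad D_-=\diag(\phi'(q_i)),\qquad M=2D_++D_-,
\end{equation*}
and let $A=\langle a,D_+a\rangle>0$ and $s_0=\langle a,\phi(p)\rangle>0$.

\emph{Step 1: the cycle.} Set $t_3=-1$ and consider the equation
\begin{equation}\label{eq:closure}
\sum_{j=1}^3\phi(b+t_ja)=0.
\end{equation}
For $t_1=t_2=0$ it is solved by $b=p$, and its Jacobian with respect to $b$ there is $M$. For $(t_1,t_2)$ near zero it therefore has a continuous solution $b=b(t_1,t_2)$ near $p$. Define
\begin{gather*}
D_j=\diag\big(\phi'(b+t_ja)\big),\qquad A_j=\langle a,D_ja\rangle,\qquad s_j=\langle a,\phi(b+t_ja)\rangle,\\
Y=\frac{s_1+s_2}{1+t_1^{1/\ell}},\qquad y_1=Yt_1^{1/\ell},\qquad y_2=s_2-Y,\qquad y_3=-Y
\end{gather*}
as functions on the rectangle
\begin{equation*}
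\frac{s_0}{2A\ell}\le t_1\le\frac{2s_0}{A\ell},\qquad|t_2|\le2^{-\ell}.
\end{equation*}
Uniformly on this rectangle, $t_1^{1/\ell}\to1$, $A_1\to A$, $Y\to s_0$, $y_1\to s_0$ and $y_2\to0$. For large $\ell$, the continuous map
\begin{equation*}
(t_1,t_2)\mapsto\Big(\frac{y_1}{\ell A_1},\ (y_2/Y)^\ell\Big)
\end{equation*}
thus sends the rectangle into itself. By Brouwer's theorem it has a fixed point, which we use from now on.

At this point, $t_j=(y_j/Y)^\ell$ for $j=1,2,3$. Also $y_2=y_1-s_1$ and $y_3=y_2-s_2$. Hence at $u=0$ we have $\hat y_j=y_j$ and $\Gamma(y_j,0)=b+t_ja$. By~\eqref{eq:closure}, $\Sigma(0)=0$, and $\Sigma$ is $C^1$ near $0$. The numbers $\kappa_j=\ell y_j^{\ell-1}/Y^\ell$ satisfy
\begin{equation}\label{eq:kappa}
\kappa_1=1/A_1,\qquad\kappa_2=O(\ell2^{-\ell}),\qquad\kappa_3=\ell/Y.
\end{equation}

\emph{Step 2: the derivative.} Let $W=\Sigma'(0)$, with columns $W_1,W_2,W_3$. We compute in the variables $(u_1,\lambda,u_3)$, where $\lambda=u_2+\frac{10}{17}u_3$. This changes neither the first two columns nor the determinant. Differentiating~\eqref{eq:model} at $0$ gives $\mathrm d\hat y_1=\mathrm du_1$ and
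\begin{gather*}
\mathrm d\Sigma=\sum_{j=1}^3D_j(a\,\theta_j+b\,\mathrm du_3),\qquad\theta_j:=t_j\,\mathrm d\lambda+\kappa_j\,\mathrm d\hat y_j,\\
\mathrm d\hat y_{j+1}=\mathrm d\hat y_j-A_j\theta_j-\langle a,D_jb\rangle\,\mathrm du_3.
\end{gather*}
Using~\eqref{eq:kappa} and $A_1t_1=y_1/\ell$, we obtain the following values in the three coordinate directions:
\begin{equation*}
\begin{array}{c|cccc}
&\theta_1&\mathrm d\hat y_2&\theta_2&\theta_3\\\hline
u_1&1/A_1&0&0&0\\
\lambda&t_1&-y_1/\ell&O(2^{-\ell})&-1-y_1/Y+O(\ell2^{-\ell})\\
u_3&0&O(1)&O(\ell2^{-\ell})&O(\ell)
\end{array}
\end{equation*}
Since $D_1,D_2\to D_+$ and $D_3\to D_-$, it follows that
\begin{equation}\label{eq:columns}
\langle a,W_1\rangle=1,\qquad W_1\to D_+a/A,\qquad W_2\to-2D_-a.
\end{equation}

Dropping the terms with $\theta_2$ changes $\det W$ by $O(\ell^22^{-\ell})$. Column operations then remove $t_1D_1a$ from the second column and the multiple of $D_3a$ from the third. Thus
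\begin{equation*}
\det W\to-\frac2A\det(D_+a,\,D_-a,\,Mp)=-\frac1A\det(Ma,\,D_-a,\,Mp).
\end{equation*}
Row $i$ of the last matrix is $M_ia_i(1,\rho_i,r_i)$, so the limit is non-zero by Lemma~\ref{lem:triple}(i).

Next, let $\mu=\langle b,W_2\rangle-\langle a,W_2\rangle\langle b,W_1\rangle$. By~\eqref{eq:columns} and $2D_+=M-D_-$,
\begin{equation*}
\mu\to-\frac1A\big(\langle p,D_-a\rangle\langle a,Ma\rangle-\langle a,D_-a\rangle\langle p,Ma\rangle\big)=-\frac\Delta A.
\end{equation*}
This is non-zero by Lemma~\ref{lem:triple}(ii). Fix an odd $\ell$ so large that $\det W\ne0$ and $\mu\ne0$.

\emph{Step 3: the choice of $c$.} The map $\Sigma$ does not depend on $c$. Since $W$ is invertible, for each $\zeta\in\R$ there is $c$ with $c^TW=(0,1,\zeta)$. By~\eqref{eq:columns}, the first two leading principal minors of $RW$ then equal $1$. The determinant of $RW$ is affine in $\zeta$ with slope $-\mu\ne0$, so we can choose $\zeta$ to make it $1$ as well.
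\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
Fix the data of Lemma~\ref{lem:cycle}, and set
\begin{equation*}
N=\ell+1,\qquad y=\langle a,w\rangle,\qquad z=\langle c,w\rangle,\qquad x=\langle b,w\rangle.
\end{equation*}
These forms are independent because $R$ is invertible. By Lemma~\ref{lem:P}, the polynomial~\eqref{eq:F} is strongly convex. From now on, limits and $o(1)$-terms refer to $k\to\infty$.

\emph{Step 1: scales.} Define $\bar x_k,\bar z_k>0$ by
\begin{equation*}
54\,\tau_k\bar x_k^{17}=1,\qquad N\tau_k\bar x_k^{10}\bar z_k^{10}(\gamma_kY)^\ell=1.
\end{equation*}
Then $\bar x_k\asymp k^{(1-\eta)/17}$ and $\bar z_k^{10}\asymp\bar x_k^7\gamma_k^{-\ell}$. Consequently,
\begin{equation*}
\bar z_k^{70}/\bar x_k^{50}\asymp k^{7\ell\eta-(1-\eta)/17}.
\end{equation*}
The exponent is negative, because $\eta\le1/(120N)$ implies $(119\ell+1)\eta<1$. We conclude that
\begin{equation}\label{eq:scales}
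\bar z_k\to\infty,\qquad\bar z_k^7/\bar x_k^5\to0,\qquad k\gamma_k/\bar x_k\to\infty.
\end{equation}
In particular, $\bar z_k=o(\bar x_k)$ and $\bar z_k^8=o(\bar x_k^6)$. Each of $\gamma_k,\tau_k,\bar x_k,\bar z_k$ changes by a factor $1+O(1/k)$ from one index to the next.

\emph{Step 2: the scaled gradient.} On $\{x>0,\,z>0\}$, introduce the coordinates
\begin{equation*}
u^{(k)}(w)=\Big(\frac y{\gamma_k}-y_1,\ 10\ln\frac z{\bar z_k},\ 17\ln\frac x{\bar x_k}\Big).
\end{equation*}
With $S=1+x^6+z^8+y^{12N}$, we have $\nabla F=F_xb+F_ya+F_zc$, where
\begin{align*}
F_x&=54S^2x^5+10x^9z^{10}y^N+2x,\\
F_y&=Nx^{10}z^{10}y^\ell+108NS^2y^{12N-1}+2y,\\
F_z&=72S^2z^7+10x^{10}z^9y^N+2z.
\end{align*}
Let $u=u^{(k)}(w)$ range over a fixed compact set. Then $S=x^6(1+o(1))$. After multiplication by $\tau_k$, the first term of $F_x$ is $\mathrm e^{u_3}+o(1)$, and the first term of $F_y$ is exactly $\mathrm e^{u_2+\frac{10}{17}u_3}(y/(\gamma_kY))^\ell$. The first term of $F_z$ becomes $O(\bar z_k^7/\bar x_k^5)$. The two terms containing $y^N$ become $O(\gamma_k/\bar z_k)$, and all remaining terms become $O(\bar x_k^{-5})$. By~\eqref{eq:scales}, uniformly on compact sets of $u$,
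\begin{equation}\label{eq:limit}
\tau_k\nabla F(w)=\Gamma(y/\gamma_k,u)+o(1).
\end{equation}

\emph{Step 3: three iterations.} Suppose that $u=u^{(k)}(w_k)$ lies in a fixed compact set and that
\begin{equation}\label{eq:quiet}
\|\xi_j\|\le j^{2/3}
\end{equation}
for $j=k,k+1,k+2$. Then $\tau_j\xi_j=o(1)$. All $o(1)$-terms below are uniform over such $u$ and such noise values.

By~\eqref{eq:limit}, the first step has length $O(\gamma_k)$. It keeps the first coordinate of $u$ bounded and changes the other two by $o(1)$. We can therefore apply~\eqref{eq:limit} again in the second and third steps. Since $\phi$ is uniformly continuous on compact sets, comparison with~\eqref{eq:model} gives
\begin{equation*}
w_{k+3}=w_k-\gamma_k\big(\Sigma(u)+o(1)\big).
\end{equation*}
Let $u^+=u^{(k+3)}(w_{k+3})$. Expanding the logarithms, we find
\begin{equation}\label{eq:return}
u^+=u-\Lambda_k\big(R\Sigma(u)+o(1)\big),\qquad\Lambda_k=\diag\Big(1,\frac{10\gamma_k}{z(w_k)},\frac{17\gamma_k}{x(w_k)}\Big).
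\end{equation}
Here the change of the scales contributes $O(1/k)$. By~\eqref{eq:scales}, this is of smaller order than every diagonal entry of $\Lambda_k$, so it is included in the error term.

\emph{Step 4: an invariant box.} By Lemma~\ref{lem:cycle}, we can factor $R\Sigma'(0)=LU$, with $L$ lower triangular and $U$ upper triangular, both with unit diagonal. Each diagonal entry of $\Lambda_k$ is of smaller order than the preceding one, so $\Lambda_k^{-1}U\Lambda_k\to I$. In the variable $v=Uu$, equation~\eqref{eq:return} therefore becomes
\begin{equation*}
v^+=v-\Lambda_k\big(Lv+h(v)+o(1)\big),
\end{equation*}
where $h(v)=R\Sigma(U^{-1}v)-Lv$. The function $h$ does not depend on $k$, and $\|h(v)\|/\|v\|\to0$ as $v\to0$.

Choose positive $\omega_1,\omega_2,\omega_3$ successively so that $\sum_{j<i}|L_{ij}|\omega_j\le\omega_i/3$. Multiply them by a common small factor so that $|h_i(v)|\le\omega_i/3$ on the box
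\begin{equation*}
B=\{v:|v_i|\le\omega_i\text{ for }i=1,2,3\}.
\end{equation*}
Then choose $K$ so large that, for $k\ge K$ and $v\in B$, the $i$th component of the $o(1)$-term has modulus at most $\omega_i/3$, and $0<(\Lambda_k)_{ii}\le1$. For such $k$ and $v$,
\begin{equation*}
|v_i^+|\le\big(1-(\Lambda_k)_{ii}\big)|v_i|+(\Lambda_k)_{ii}\,\omega_i\le\omega_i.
\end{equation*}

Suppose now that $Uu^{(K)}(w_K)\in B$ and that~\eqref{eq:quiet} holds for all $j\ge K$. By induction, $Uu^{(k)}(w_k)\in B$ for $k=K,K+3,K+6,\dots$. By Step~3, $u^{(k)}(w_k)$ is also bounded at the indices in between. Hence $\|w_k\|\asymp\bar x_k$. Since $a$ and $b$ are linearly independent, \eqref{eq:limit} gives $\|\nabla F(w_k)\|\asymp1/\tau_k$. These are the claimed rates.

\emph{Step 5: reaching the box.} The set
\begin{equation*}
\mathcal U=\{w:x>0,\ z>0,\ Uu^{(K)}(w)\in\operatorname{int}B\}
\end{equation*}
is open and non-empty. Fix a point $\xi^0$ in the support of the noise distribution, and let
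\begin{equation*}
T_k(w)=w-\gamma_k\phi\big(\tau_k(\nabla F(w)+\xi^0)\big).
\end{equation*}
This map is continuous, and $\|T_k(w)-w\|=O(\ln\|w\|)$ as $\|w\|\to\infty$. For any $w'$, the map $w\mapsto w'+w-T_k(w)$ thus sends a large ball into itself. By Brouwer's theorem, $T_k$ is surjective. So some $w^0$ is mapped into $\mathcal U$ by $T_{K-1}\circ\dots\circ T_1$.

By continuity, there are open neighborhoods $\mathcal W$ of $w^0$ and $\mathcal N$ of $\xi^0$ such that $w_K\in\mathcal U$ whenever $w_1\in\mathcal W$ and $\xi_1,\dots,\xi_{K-1}\in\mathcal N$. By independence and Chebyshev's inequality, the probability that these noise values lie in $\mathcal N$ and that~\eqref{eq:quiet} holds for all $j\ge K$ is at least
\begin{equation*}
\Prob(\xi_1\in\mathcal N)^{K-1}\Big(1-\sigma^2\sum_{j\ge K}j^{-4/3}\Big).
\end{equation*}
This is positive if $K$ was chosen large enough in Step~4. With exact gradients, both conditions on the noise hold automatically.
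\end{proof}

\end{document}
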